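# WEAKLY CONTINUOUS GRADIENTS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The subject of this paper is the continuity of the gradient mapping $\nabla f$ of a convex function, when a Banach space $X$ has its *weak* topology and $X^*$ has its *weak\** topology. Asplund and Rockafellar [1, Theorem 4] proved that $X$ is reflexive if $\nabla f$ is a norm-to-norm homeomorphism of $X$ onto $X^*$. Their continuity theorems [1, §4] admit other topologies on $X$, but they require $f$ to be bounded above on a nonempty open set. For the weak topology this fails even for $\frac12\|\cdot\|^2$ on $\ell_2$. We ask which gradients are weak-to-weak\* continuous, and on which spaces such a gradient can be a homeomorphism.

Let $f$ be a finite continuous convex function on a real Banach space $X$. If $\nabla f$ exists everywhere and is weak-to-weak\* continuous, then $f$ is a quadratic form plus a function which is Lipschitz on a weak neighborhood of each point (Theorem 1). When $X$ contains no copy of $\ell_1$ and $f$ is Fréchet differentiable, $\nabla f$ is weak-to-weak\* continuous if and only if it is a bounded linear operator plus a weak-to-*norm* continuous mapping (Corollary 1 of Theorem 2). A weak-to-weak\* continuous gradient can map $X$ onto $X^*$ only if $X$ is isomorphic to a Hilbert space. If it is also one-to-one, its inverse is automatically continuous (Theorem 3).

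The last result requires continuity at only one point, in both directions. Suppose that, along the graph of $\partial f$, weak convergence to $x_0$ is equivalent to weak\* convergence to $y_0$, for a single pair $(x_0,y_0)$ in that graph. Then $X$ is isomorphic to a Hilbert space (Theorem 4).

Convergence here refers to arbitrary nets. The sequential notion, introduced for duality mappings by Browder [4], is much less restrictive: on $\ell_p$, $1<p<\infty$, both the gradient of $\|\cdot\|^p$ and its inverse are weakly sequentially continuous. The earlier characterizations of Hilbert space by convex functions known to us assume second-order or Lipschitz regularity. For instance, Borchard and Wachsmuth [3, Theorem 3.1] assume that $f$ and its conjugate are of class $C^2$. The hypothesis of Theorem 4 is purely topological.

Several of the methods have antecedents. Studying a function through its differences, as in §3, goes back to de Bruijn [5]. The controlling subspaces of §5 are linear analogues of the finite supports used by Krupski and Marciszewski [11], following Okunev, and by Kania and Kąkol [9], to distinguish weak from pointwise topologies on function spaces. The extraction of linear maps from a family of subspaces is in the spirit of the bilinear Bogolyubov theorem over finite fields [2], [8], and one step repeats de Bruijn's argument on almost additive functions [6]. Proposition 5 adapts the convexity argument for joint essential numerical ranges [12].

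**2. Basic definitions.** In all that follows, $X$ is a real Banach space, $Y=X^*$, and $f$ is a finite continuous convex function on $X$. Its conjugate on $Y$ is denoted by $g$, and its one-sided directional derivative by $f'(x;h)$. Recall that every subgradient of the restriction of $f$ to an affine subspace extends to a subgradient of $f$. We call $X$ *Hilbertian* if it is isomorphic to a Hilbert space. Subspaces of finite codimension are always taken to be closed.

For a subspace $S$ of $Y$, $w(X,S)$ is the weakest topology on $X$ making the elements of $S$ continuous. For a finite-dimensional subspace $F$ of $Y$, we put
$$|x|_F=\max\{\langle x,w\rangle \mid w\in F,\ \|w\|\le1\},\qquad F_\perp=\{x\mid |x|_F=0\}.$$
The seminorm $|y|_H$ on $Y$ is defined likewise for a finite-dimensional $H\subset X$. The *slabs* $\{x\mid |x|_F<\delta\}$ form a base of weak neighborhoods of $0$.

If $F,G\subset Y$ are finite-dimensional and $x\in X$, then
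$$\text{there exists } x'\in x+G_\perp \text{ with } |x'|_F=|x|_{F\cap G}. \tag{2.1}$$
Indeed, extend the functional $x|_{F\cap G}$ to $F$ without increasing its norm. Together with $x|_G$, this extension defines a linear functional on $F+G$, which is evaluation at some $x'\in X$.

Two further facts will be used. First, if $X$ is separable, every weakly open set is a countable union of translated slabs, by the Lindelöf property. Second, a bounded linear operator which is bounded on a nonempty weakly open set has finite rank, and a bounded operator of finite rank is weak-to-norm continuous.

As in [1], $\mathcal A$ denotes a collection of nonempty bounded subsets of $X$ whose union spans $X$, such that $A\in\mathcal A$ implies $-A\in\mathcal A$. The topology on $Y$ of uniform convergence on these sets is $\mathcal T$. One calls $f$ *$\mathcal A$-differentiable* at $x$ if, for some $y\in Y$, the quotients $[f(x+th)-f(x)]/t$ tend to $\langle h,y\rangle$ as $t\downarrow0$, uniformly for $h$ in each $A\in\mathcal A$. Then $y$ is the Gâteaux gradient [1, Proposition 1].

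Write $\Delta_h\varphi(x)=\varphi(x+h)-\varphi(x)$. We say that $\varphi:X\to R$ has *weakly continuous increments* if $\Delta_h\varphi$ is weakly continuous for every $h\in X$.

**PROPOSITION 1.** *The function $f$ has weakly continuous increments if and only if $f'(\cdot\,;h)$ is weakly upper semicontinuous for every $h$. If $f$ is Gâteaux differentiable, this is equivalent to the weak-to-weak\* continuity of $\nabla f$.*

**Proof.** By convexity,
$$f'(x;h)=\inf_{t>0}\frac{\Delta_{th}f(x)}t,\qquad \Delta_hf(x)=\inf_n\frac1n\sum_{i=1}^nf'\Big(x+\frac inh;h\Big).$$
The first formula proves necessity. The second shows that $\Delta_hf$ is upper semicontinuous when $f'(\cdot\,;h)$ is. Since $-\Delta_hf(x)=\Delta_{-h}f(x+h)$, sufficiency follows. For the last assertion, use both $h$ and $-h$.

**3. The linear part of a gradient.** We begin with two facts about increments in which convexity plays no role.

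**PROPOSITION 2.** *Let $S$ be a subspace of $Y$, let $D$ be dense in $X$, and let $\varphi:X\to R$ be weakly continuous. Suppose that $\Delta_k\varphi$ is $w(X,S)$-continuous for every $k\in D$. Then $\varphi-\langle\cdot,w\rangle$ is $w(X,S)$-continuous for some $w\in Y$.*

**Proof.** Let $\bar X$ be the space of all linear functionals on $Y$, with the topology of pointwise convergence. It contains $X$, in the weak topology, as a dense subspace, and its dual is $Y$. Let $T\subset\bar X$ be the annihilator of $S$.

Fix $x\in X$ and $\beta\in T$. We claim that $\varphi(u)$ has a finite limit as $u\to x+\beta$, $u\in X$. Given $\varepsilon>0$, take an open neighborhood $V$ of $0$ in $\bar X$ with $|\varphi-\varphi(0)|\le\varepsilon$ on $V\cap X$. Choose $k\in D$ with $x+\beta+k\in V$. As $u\to x+\beta$, we have $u\to x$ in $w(X,S)$, so that
$$\varphi(u+k)-\varphi(u)\to\Delta_k\varphi(x). \tag{3.1}$$
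Eventually $\varphi(u+k)$ is within $\varepsilon$ of $\varphi(0)$. Since $\varepsilon$ was arbitrary, the claim follows.

Thus $\varphi$ has a continuous extension $\bar\varphi$ to $X+T$. Relation (3.1) holds for all $k\in D$, so the continuous function $x\mapsto\bar\varphi(x+\beta)-\varphi(x)$ is invariant under translation by elements of $D$. It is therefore a constant $\ell(\beta)$. By density, $\bar\varphi(\xi+\beta)-\bar\varphi(\xi)=\ell(\beta)$ for all $\xi\in X+T$. Hence $\ell$ is additive and continuous on $T$, and by the Hahn–Banach theorem it is given by some $w\in Y$.

The function $\chi=\bar\varphi-\langle\cdot,w\rangle$ is continuous and invariant under $T$. Given $x\in X$ and $\varepsilon>0$, choose $F$ and $\delta$ such that $|\xi-x|_F<\delta$ implies $|\chi(\xi)-\chi(x)|<\varepsilon$. If $u\in X$ and $|u-x|_{F\cap S}<\delta$, the argument for (2.1) yields $\beta\in T$ with $|u+\beta-x|_F<\delta$. Then $|\chi(u)-\chi(x)|<\varepsilon$, as required.

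**PROPOSITION 3.** *Let $r:X\to R$ have weakly continuous increments and be Lipschitz with constant $\kappa$ on a slab $U$. Let $(x_\alpha)$ and $(h_\alpha)$ be nets with the same index set, both tending weakly to $0$, and let $\varepsilon>0$. Then one can choose terms $(x_i,h_i)$ with increasing indices such that, for every $\theta\in\{0,1\}^{\mathbb N}$, some $y_\theta\in Y$ satisfies*
$$\|y_\theta\|\le\kappa,\qquad |\langle h_i,y_\theta\rangle-\Delta_{h_i}r(\theta_ix_i)|\le\varepsilon,\quad i=1,2,\dots. \tag{3.2}$$

**Proof.** We may assume $r(0)=0$. Let $K\subset U$ be norm compact. As $v\to0$ weakly, eventually $K+v\subset U$, and $r(u+v)-r(u)-r(v)\to0$ for each $u\in K$. By the Lipschitz condition, the convergence is uniform on $K$.

We can therefore choose the terms inductively so that the sets $K_i=\{sx_i+th_i\mid 0\le s,t\le1\}$ satisfy $K_1+\dots+K_i\subset U$ and, for $i\ge2$,
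$$|r(u+v)-r(u)-r(v)|\le2^{-i}\varepsilon,\qquad u\in K_1+\dots+K_{i-1},\ v\in K_i.$$
Then $|r(\sum v_i)-\sum r(v_i)|\le\varepsilon/2$ for finite sums with $v_i\in K_i$.

Fix $\theta$ and $n$, and define
$$\rho(t)=r\Big(\sum_{i\le n}(\theta_ix_i+t_ih_i)\Big),\qquad a_i=\int_{[0,1]^n}\frac{\partial\rho}{\partial t_i}\,dt.$$
Integrating first in $t_i$ gives $|a_i-\Delta_{h_i}r(\theta_ix_i)|\le\varepsilon$. The Lipschitz condition gives $|\sum c_ia_i|\le\kappa\|\sum c_ih_i\|$ for all scalars $c_i$. Hence some $y$ with $\|y\|\le\kappa$ has $\langle h_i,y\rangle=a_i$ for $i\le n$. A weak\* cluster point as $n\to\infty$ satisfies (3.2).

**THEOREM 1.** *Let $f$ be a finite continuous convex function with weakly continuous increments. Then there is a bounded, symmetric, positive semidefinite linear operator $L:X\to Y$ such that*
$$r(x)=f(x)-\tfrac12\langle x,Lx\rangle$$
*is Lipschitz on some weak neighborhood of each point. The operator $L$ is unique up to an operator of finite rank, and $r$ is weakly sequentially continuous.*

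**Proof.** We first show that the following holds for some integer $n$.

$(P_n)$ There are $w_1,\dots,w_n\in Y$ of norm at most $n$ such that, for every $h$ with $\|h\|\le1$, some $w\in Y$ with $\|w\|\le n$ satisfies
$$|\langle h,y\rangle-\langle x,w\rangle|\le n\quad\text{whenever } y\in\partial f(x),\ \max_i|\langle x,w_i\rangle|<1. \tag{3.3}$$

Suppose first that $X$ has a countable dense subset $D$. The inverse image of a rational open interval under $\Delta_kf$ is a countable union of translated slabs. Hence there is a subspace $S\subset Y$ of countable dimension such that $\Delta_kf$ is $w(X,S)$-continuous for all $k\in D$. For arbitrary $h\in X$ and $k\in D$, the function $\Delta_k\Delta_hf=\Delta_h\Delta_kf$ is then $w(X,S)$-continuous. By Proposition 2, so is $\Delta_hf-\langle\cdot,w\rangle$ for some $w$ depending on $h$.

Let $U_1\supset U_2\supset\cdots$ be slabs forming a base of $w(X,S)$-neighborhoods of $0$. Let $Z_j$ be the set of $h$ for which some $w$ with $\|w\|\le j$ satisfies
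$$|\langle h,y\rangle-\langle x,w\rangle|\le j,\qquad x\in U_j,\ y\in\partial f(x).$$
Each $Z_j$ is convex and symmetric, and it is closed by weak\* compactness. The sets $Z_j$ cover $X$, because
$$\Delta_hf(x-h)\le\langle h,y\rangle\le\Delta_hf(x),\qquad y\in\partial f(x).$$
By Baire's theorem, some $Z_j$ is a neighborhood of $0$. This gives $(P_n)$ for some $n$.

Now let $X$ be arbitrary. Property $(P_n)$ passes to restrictions of $f$ to closed subspaces. Consequently one $n$ serves for all separable subspaces, since otherwise the closed span of a sequence of them would admit no $n$. Extend the functionals involved to $X$ with the same norms, and take weak\* limits along an ultrafilter refining the order filter on the separable subspaces. This gives $(P_n)$ for $f$.

Let $E=\bigcap\ker w_i$, and let $P$ be a bounded projection of $X$ onto $E$. The restriction $w|_E$ is uniquely determined by $h$ through (3.3), so it depends linearly and boundedly on $h$. Define $B:X\to Y$ by $\langle h,Bx\rangle=\langle Px,w\rangle$. Since $I-P$ has finite rank, (3.3) shows that $\partial f-B$ is bounded on a slab containing $E$. Integrating along segments, we obtain for $e,e'\in E$
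$$f(te+te')-f(te)=t^2\big(\langle e',Be\rangle+\tfrac12\langle e',Be'\rangle\big)+O(t),\qquad t\to+\infty. \tag{3.4}$$
The case $e=0$ shows that $f(te')/t^2\to\frac12\langle e',Be'\rangle$. This limit is nonnegative, because $f$ has an affine minorant. Substituting it in (3.4) gives $\langle e,Be'\rangle=\langle e',Be\rangle$.

Thus $L=P^*BP$ is symmetric and positive semidefinite. Since $B-L$ has finite rank, $\partial f-L$ is bounded on a slab, and $r$ is Lipschitz there.

The same argument gives an operator $L_x$ on a weak neighborhood of each point $x$. Operators belonging to overlapping neighborhoods have a difference which is bounded on a weakly open set, and which therefore has finite rank. Since $X$ is connected, every $L_x-L$ has finite rank, and $L$ serves at every point. This reasoning also proves uniqueness.

Finally, $r$ has weakly continuous increments, because the increments of a continuous quadratic form are continuous affine functions. Suppose that a sequence $h_n$ tends weakly to $0$ while $|r(h_n)-r(0)|\ge2\varepsilon>0$. Proposition 3, with $x_n=0$, gives $y\in Y$ with $|\langle h_n,y\rangle|\ge\varepsilon$ along a subsequence, which is impossible. By translation, $r$ is weakly sequentially continuous everywhere. This completes the proof.

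We can now give a counterpart of [1, Theorem 3] for the weak topology.

**THEOREM 2.** *Assume that $X$ has no subspace isomorphic to $\ell_1$. Let $f$ and $L$ be as in Theorem 1, and let $y_0\in\partial f(x_0)$. Then $f$ is $\mathcal A$-differentiable at $x_0$ if and only if*
$$y_\alpha-Lx_\alpha\to y_0-Lx_0\quad\text{in the topology }\mathcal T$$
*whenever $x_\alpha\to x_0$ weakly and $y_\alpha\in\partial f(x_\alpha)$.*

**Proof.** We may assume $x_0=0$, $y_0=0$ and $f(0)=0$. Sufficiency follows from the inequalities $0\le f(ta)/t\le\langle a,y\rangle$, valid for $t>0$ and $y\in\partial f(ta)$.

Conversely, let $f$ be $\mathcal A$-differentiable at $0$, and put $v_\alpha=y_\alpha-Lx_\alpha$. By Proposition 1, $v_\alpha\to0$ weak\*. Suppose that convergence fails in $\mathcal T$. Passing to a subnet, we find $A\in\mathcal A$, $\eta>0$ and a weakly Cauchy net $a_\alpha\in A$ with $\langle a_\alpha,v_\alpha\rangle\ge2\eta$.

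Given a slab $V$, choose $\beta$ large and then $\alpha$ larger, so that $x=x_\alpha$ and $k=a_\alpha-a_\beta$ lie in $V$ and $\langle k,v_\alpha\rangle\ge\eta$. For $t>0$, convexity gives
$$\Delta_{tk}r(x)-\Delta_{tk}r(0)=\Delta_{tk}f(x)-t\langle k,Lx\rangle-f(tk)\ge t\eta-\tfrac12\big[f(2ta_\alpha)+f(-2ta_\beta)\big].$$
By $\mathcal A$-differentiability, we can fix $t$, independently of $V$, so that the right side is at least $t\eta/2$.

Apply Proposition 3 to the nets $x$ and $h=tk$, indexed by $V$, with $\varepsilon=t\eta/6$. For each $\theta$, (3.2) yields
$$(2\theta_i-1)\langle h_i,y_\theta-y_{1-\theta}\rangle\ge\varepsilon,\qquad i=1,2,\dots.$$
Hence $2\kappa\|\sum c_ih_i\|\ge\varepsilon\sum|c_i|$ for all finite sums. The bounded sequence $(h_i)$ is thus equivalent to the unit vector basis of $\ell_1$, contrary to hypothesis.

**COROLLARY 1.** *Assume that $X$ has no subspace isomorphic to $\ell_1$, and let $f$ be convex and Fréchet differentiable on $X$. Then $\nabla f$ is weak-to-weak\* continuous if and only if $\nabla f=L+K$, where $L$ is bounded and linear and $K$ is weak-to-norm continuous.*

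**Proof.** For necessity, apply Theorem 2 with the unit ball as the only member of $\mathcal A$. Sufficiency is clear.

**COROLLARY 2.** *Let $C$ be a nonempty closed convex set in a Hilbert space. If the nearest-point mapping $P_C$ is weak-to-weak continuous, then $C$ is the sum of a closed subspace and a locally compact convex set.*

**Proof.** The mapping $P_C$ is the Fréchet gradient of the convex function $\frac12\|x\|^2-\frac12\operatorname{dist}(x,C)^2$. Thus $P_C=L+K$ as in Corollary 1, and $K$ is bounded on a subspace $E$ of finite codimension. For $e\in E$ we have $P_C(\pm te)/t\to\pm Le$ as $t\to+\infty$. Hence $L(E)$ lies in the lineality space $Z$ of $C$.

Write $C=Z+C_0$, where $C_0=C\cap Z^\perp$, and let $Q$ be the orthogonal projection onto $Z^\perp$. Since $QL$ has finite rank, $QP_C$ is weak-to-norm continuous. It is the identity on $C_0$, so the intersections of $C_0$ with closed balls are norm compact.

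**REMARK.** The restriction on $X$ in Corollary 1 cannot be dropped. For $a_n>0$, consider on $\ell_1$ the function
$$f(x)=\sum_n\big[(a_n^2+x_n^2)^{1/2}-a_n\big]. \tag{3.5}$$
Here $\langle h,\nabla f(x)\rangle=\sum h_nx_n(a_n^2+x_n^2)^{-1/2}$ is a uniformly convergent series of weakly continuous functions. If $a_n=1$, then $\nabla f$ is Lipschitz and bounded. In a decomposition $\nabla f=L+K$, the operator $L$ would have finite rank, and $\nabla f$ would be weak-to-norm continuous. But $\nabla f(0)=0$, whereas every slab contains a point with $\max|x_n|=1$, at which $\|\nabla f(x)\|=2^{-1/2}$.

**4. Weak gradient homeomorphisms.** We shall use a theorem of Saint Raymond [14]: if $\varphi$ is a proper function on a real Banach space and $\varphi-\langle\cdot,y\rangle$ attains its infimum for every $y$ in the dual, then the sets $\{\varphi\le c\}$ are relatively weakly compact.

**THEOREM 3.** *Let $f$ be a continuous, Gâteaux differentiable convex function on $X$ whose gradient is weak-to-weak\* continuous. Suppose that one of the following holds:*

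(a) *$\nabla f$ maps $X$ onto $Y$;*

(b) *$X$ has no subspace isomorphic to $\ell_1$, and the sets $\{f\le c\}$ are bounded.*

*Then $X$ has an equivalent inner product norm $|\cdot|$ such that $f-\frac12|\cdot|^2$ is Lipschitz on some weak neighborhood of each point. If in addition $\nabla f$ is one-to-one, it is a weak-to-weak\* homeomorphism of $X$ onto a weak\* open subset of $Y$.*

**Proof.** Under (a), the sets $\{f\le c\}$ are weakly compact. Since they have interior points for large $c$, $X$ is reflexive and (b) holds. We therefore assume (b). Write $f=q+r$ as in Theorem 1, with $q(x)=\frac12\langle x,Lx\rangle$.

Suppose that $q$ has infimum $0$ on the unit sphere of every subspace of finite codimension. Choose unit vectors $u_n$ with $q(u_n)\to0$, each annihilated by norming functionals of its predecessors. Their mutual distances are at least $1$. By Rosenthal's theorem [13, Theorem 2.e.5], a bounded sequence in a space not containing $\ell_1$ has a weakly Cauchy subsequence. Successive differences of such a subsequence form a weakly null sequence $h_n$ with $\|h_n\|\ge1$ and $q(h_n)\to0$. Since $r$ is weakly sequentially continuous, $f(th_n)\to f(0)$ for every $t$. Then $\{f\le f(0)+1\}$ is unbounded, a contradiction.

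Thus $q^{1/2}$ is an equivalent norm on some subspace $E$ of finite codimension. Let $P$ be a bounded projection onto $E$, and let $q_0$ be a positive definite form on $\ker P$. Put $\frac12|x|^2=q(Px)+q_0(x-Px)$. This changes $L$ by an operator of finite rank, so the first assertion follows.

Now let $\nabla f$ be one-to-one. Give $X$ the new norm and identify $Y$ with $X$. It suffices to show that $\nabla f$ is open at an arbitrary point. We may take this point to be $0$ and assume $\nabla f(0)=0$. Then $\nabla f=I+K$, where $K$ is weak-to-weak continuous, and $|K|\le M$ on every sufficiently small neighborhood of the form $U=\{x\mid |x|_F\le2\delta\}$. We shall show that $\nabla f(U)$ is a weak neighborhood of $0$.

Put
$$C=\{k\mid |k|\le M,\ |k|_F\le\delta\},\qquad \pi(k)=k/\max(1,|k|_F/\delta).$$
If $|y|_F\le\delta$, then $k\mapsto\pi(-K(y+k))$ is a weakly continuous mapping of the weakly compact convex set $C$ into itself. By the Schauder–Tychonoff theorem, it has a fixed point $k$. Either $k=-K(y+k)$, in which case $y=\nabla f(y+k)\in\nabla f(U)$, or
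$$|k|_F=\delta,\qquad -K(y+k)=\lambda k,\qquad 1\le\lambda\le M/\delta. \tag{4.1}$$

If (4.1) occurred along a net $y\to0$, compactness would give a solution of (4.1) with $y=0$. Then $k\ne0$ and $\nabla f(k)=(1-\lambda)k$. Monotonicity of $\nabla f$ forces $\lambda=1$, so that $\nabla f(k)=\nabla f(0)$, contrary to hypothesis. Hence $\nabla f(U)$ is a weak neighborhood of $0$, and Theorem 3 is proved.

**COROLLARY.** *A Banach space $X$ carries a continuous convex function whose Gâteaux gradient is a weak-to-weak\* homeomorphism of $X$ onto $X^*$ if and only if $X$ is Hilbertian.*

**Proof.** Necessity is contained in Theorem 3. For sufficiency, take $\frac12|\cdot|^2$.

Bounded level sets alone do not suffice in (b). The function (3.5) with $a_n=2^{-n}$ satisfies $f(x)\ge\|x\|-1$ on $\ell_1$.

**5. Continuity at one point.** When continuity is known at only one point, Proposition 2 is not available, and linear operators must be found in another way. For $z\in X$ and $N>0$, let $O(z,N)$ be the weak interior of
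$$\{x\mid |\langle z,y\rangle|\le N \text{ for all } y\in\partial f(x)\}.$$

**PROPOSITION 4.** *Assume that $X$ is separable, and that for each $z\in X$ one has $0\in O(z,N)$ for some $N$. Then there exist a finite-dimensional $G\subset Y$, bounded linear operators $B_1,\dots,B_m:X\to Y$ (possibly $m=0$), and numbers $\delta,M>0$ with the following property. For a norm dense set of vectors $z$ in the unit ball, the weak closure of $O(z,M)$ contains*
$$\Big\{x\ \Big|\ |x|_G+\sum_{j=1}^m|\langle x,B_jz\rangle|<\delta\Big\}. \tag{5.1}$$

**Proof.** In this proof $N$ is a positive integer, and "almost all" means "all outside a set of first category in the norm topology."

*Step 1.* Say that a finite-dimensional $F\subset Y$ *$N$-controls* $z$ if the weak closure of $O(z,N)$ contains the slab $\{|x|_F<1/N\}$. Say that $F$ *controls* $z$ if this holds for some $N$. Every $z$ is controlled by some $F$. The relation of $N$-control persists when $F$ or $N$ is enlarged, or when $z$ is replaced by $tz$ with $|t|\le1$. We need three further properties.

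(a) If $F$ $N$-controls $z$ and $F'$ $N'$-controls $z'$, then $F+F'$ $(N+N')$-controls $z\pm z'$.

This holds because the intersection of two dense open subsets of a slab is dense in it.

(b) For each $z$ there is a subspace $S(z)\subset Y$ of countable dimension such that $F\cap S(z)$ $N$-controls $z$ whenever $F$ does.

Let $\Omega(z,N)$ be the complement of the weak closure of $O(z,N)$. Write each of these sets as a countable union of translated slabs, and let $S(z)$ be spanned by the functionals involved. If $x\in\Omega(z,N)$, then $x+G_\perp\subset\Omega(z,N)$ for some finite-dimensional $G\subset S(z)$. If $F$ $N$-controls $z$, (2.1) gives
$$|x|_{F\cap G}\ge1/N. \tag{5.2}$$
This proves (b).

(c) For each $n$ and $N$, the set of $(z,v_1,\dots,v_n)$ such that $\operatorname{span}\{v_i\}$ $N$-controls $z$ is analytic. Here $Y$ has its weak\* Borel structure, which is standard.

Let $D$ be a countable dense subset of $X$. The sets $V=\{x\mid \max_{i\le l}|\langle x-a,w_i\rangle|<1\}$ with $a\in D$ form a base for the weak topology. For fixed $a$ and $l$, the condition $V\subset O(z,N)$ is closed in $(z,w_1,\dots,w_l)$ for the product of the norm and weak\* topologies. Now $F$ $N$-controls $z$ if and only if there is a sequence of basic sets $V_p\subset O(z,N)$ such that each $a\in D$ with $|a|_F<1/N$ lies in the weak closure of $\bigcup V_p$.

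Let $w_1,w_2,\dots$ list the functionals defining the $V_p$. By (2.1), $a$ lies in that closure if and only if, for every $l$, some $x\in D\cap\bigcup V_p$ has $\max_{i\le l}|\langle x-a,w_i\rangle|<1/l$. These are Borel conditions, so (c) follows. For the standard facts on analytic sets and category used below, see [10].

*Step 2.* For finite-dimensional $G$, let $P(G,n,N)$ be the set of $z$ which are $N$-controlled by some $F\supset G$ with $\dim F/G\le n$. By (c), this set has the Baire property. The sets $P(\{0\},n,N)$ cover $X$. Let $m$ be the least $n$ for which some $P(G,n,N)$ is of second category. Fix $G_0$ and $N_0$ such that $P(G_0,m,N_0)$ contains almost all points of some ball.

An *$N$-carrier* of $z$ is a subspace $F\supset G_0$ with $\dim F/G_0\le m$ which $N$-controls $z$. For $S\subset Y$ of countable dimension, call $z$ *generic over $S$* if $\dim F/(F\cap S)\ge m$ for every $F$ controlling $z$. Exhaust $S$ by an increasing sequence of finite-dimensional subspaces. The minimality of $m$ then shows that almost all $z$ are generic over $S$. If $z$ is generic over $S\supset G_0$, each carrier $F$ of $z$ satisfies $\dim F/G_0=m$ and $F\cap S=G_0$.

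Suppose that $F$ is an $N$-carrier of $u$, that $F'$ is an $N'$-carrier of $u+z$, and that $u$ is generic over $G_0+S(z)$. Then
$$H=(F+F')\cap(G_0+S(z))$$
is an $(N+N')$-carrier of $z$. Indeed, it controls $z$ with this constant by (a) and (b), and $H\cap F=G_0$ implies $\dim H/G_0\le m$. If moreover $z$ is generic over $G_0$ and $u+z$ is generic over $G_0+S(z)$, a count of dimensions gives
$$F+F'=F+H=F'+H. \tag{5.3}$$

For every sufficiently small $z$, there is a $u$ generic over $G_0+S(z)$ with $u,u+z\in P(G_0,m,N_0)$. After scaling, we obtain an integer $N_1$ such that *every* $z$ in the unit ball has an $N_1$-carrier.

*Step 3.* Fix $z_0$ in the unit ball, generic over $G_0$, and put $S_0=G_0+S(z_0)$. By (b) and genericity, all carriers of $z_0$ lie in $S_0$. We claim that its $4N_1$-carriers span a finite-dimensional space $G_1$.

Suppose not. Exhaust $S_0$ by increasing finite-dimensional spaces $E_j\supset G_0$, and choose $4N_1$-carriers $H_k\not\subset E_k$. Fix a free ultrafilter on the indices $k$. The integers $\lim_k\dim(H_k\cap E_j)/G_0$ are nondecreasing in $j$ and less than $m$, so they are constant for $j\ge j_0$. Let $H$ be the limit of $H_k\cap E_{j_0}$ in the Grassmannian of $E_{j_0}$.

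If $x\in\Omega(z_0,4N_1)$, then by (5.2) there is a $j\ge j_0$ with $|x|_{H_k\cap E_j}\ge1/(4N_1)$ for all $k$. Along the ultrafilter, $H_k\cap E_j=H_k\cap E_{j_0}$, and so $|x|_H\ge1/(4N_1)$. Thus $H$ controls $z_0$, although $\dim H/G_0<m$. This contradiction proves the claim.

Call $u$ *regular* if $2^ju$ and $2^ju+z_0$ are generic over $S_0$ for all integers $j$. Almost all $u$ are regular. Let $u$ be regular with $\|u\|\le1$, and fix a $2N_1$-carrier $F'$ of $u+z_0$. By (5.3), every $2N_1$-carrier $F$ of $u$ satisfies $F+G_1=F'+G_1$.

For any regular $u$, we may therefore define the $m$-dimensional space
$$\Phi(u)=(F+G_1)/G_1\subset Y/G_1,$$
where $F$ is a $2N_1$-carrier of $2^ju$ and $\|2^ju\|\le1$. This does not depend on $j$, since $F$ is also a $2N_1$-carrier of $2^{j-1}u$. The mapping $\Phi$ has two properties.

(d) If $S\subset Y/G_1$ has countable dimension, then $\Phi(u)\cap S=\{0\}$ for almost all $u$.

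(e) If $z$ is regular, then for almost all $u$
$$\Phi(u)\oplus\Phi(u+z)=\Phi(u)\oplus\Phi(z)=\Phi(u+z)\oplus\Phi(z).$$

Property (d) is genericity. For (e), take $u$ and $u+z$ regular and generic over $S_0+\sum_jS(2^jz)$. Scale the three vectors into the unit ball by a common power of $2$, and apply (5.3) to $N_1$-carriers. The last two sums are direct for almost all $u$ by (d), and the first is then direct by dimension.

*Step 4.* Fix a regular $z_1$ with $\|z_1\|<1/2$, and let $V=\Phi(z_1)$. By (e), for $z$ in a residual Borel set $P$, the space $\Phi(z_1+z)$ is the graph $\{v+T_zv\mid v\in V\}$ of an isomorphism $T_z:V\to\Phi(z)$.

Let $z\in P$. For almost all $u$, we have $u,z+u\in P$, the spaces $V$, $\Phi(z)$, $\Phi(u)$ are independent, and
$$\Phi(z+u)\subset\Phi(z)+\Phi(u),$$
$$\Phi(z_1+z+u)\subset\big[\Phi(z_1+z)+\Phi(u)\big]\cap\big[\Phi(z_1+u)+\Phi(z)\big].$$
By the first inclusion, $T_{z+u}v=a+b$ with $a\in\Phi(z)$ and $b\in\Phi(u)$. By the second, $a=T_zv$ and $b=T_uv$. Hence
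$$T_{z+u}=T_z+T_u\quad\text{for } z\in P \text{ and almost all } u.$$

An arbitrary $z\in X$ can be written $z'-z''$ with $z',z''\in P$. Then $T_{z+u}-T_u=T_{z'}-T_{z''}$ for almost all $u$. This almost everywhere constant value depends additively on $z$, and it equals $T_z$ when $z\in P$. Thus $z\mapsto T_z$ extends to an additive mapping on $X$.

*Step 5.* Identify $Y/G_1$ with a weak\* closed complement $Y_1$ of $G_1$. Choose a basis $v_1,\dots,v_m$ of $V$, and put $B_jz=T_zv_j$.

Let $z\in P$ with $\|z\|<1/2$. Then $B_jz$ is the unique $w\in Y_1$ such that $w\in F+G_1$ and $v_j+w\in F'+G_1$, for some $N_1$-carriers $F$ of $z$ and $F'$ of $z_1+z$. By (c), the graph of $B_j$ over this set is analytic. For each $x$, the additive function $z\mapsto\langle x,B_jz\rangle$ therefore has the Baire property on a ball, and by Pettis's theorem it is continuous and linear. The uniform boundedness principle shows that $B_j$ is a bounded linear operator.

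For the same vectors $z$, the space $F(z)=G_1+\operatorname{span}\{B_jz\}$ $N_1$-controls $z$, and the $B_jz$ are independent modulo $G_1$. Fix one such vector $z_2$, and put $G=F(z_2)$. Independence persists uniformly near $z_2$. Hence there are $c\ge1$ and $0<\rho<1/2-\|z_2\|$ such that
$$|x|_{F(z_2+z)}\le c\Big(|x|_G+\sum_j|\langle x,B_jz\rangle|\Big),\qquad x\in X,\ \|z\|<\rho.$$

Put $\delta=1/(cN_1)$. For almost all $z$ in the open unit ball, both $O(z_2,N_1)$ and $O(z_2+\rho z,N_1)$ meet the weakly open set (5.1) in weakly dense subsets. So does their intersection, which is contained in $O(z,2N_1/\rho)$. Proposition 4 follows with $M=2N_1/\rho$.

**PROPOSITION 5.** *Let $q_1,\dots,q_m$ be continuous quadratic forms on a Banach space which is not Hilbertian, and let $\eta>0$. Then $\sum_j|q_j(x)|\le\eta\|x\|^2$ on some infinite-dimensional subspace.*

**Proof.** Put $q=(q_1,\dots,q_m)$, and give $R^m$ the $\ell_1$-norm. For a subspace $E$ of finite codimension, let $W_E$ be the closure of the image under $q$ of the unit sphere of $E$. These compact sets form a downward directed family, so their intersection $W$ is nonempty.

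If $0$ were not in the convex hull of $W$, some linear functional on $R^m$ would be positive on $W$, and hence on some $W_E$. The corresponding combination of the $q_j$ would be the square of an equivalent norm on $E$, and the space would be Hilbertian. Therefore $0=\sum_l\lambda_la_l$ for some finite convex combination of points $a_l\in W$.

Mazur's construction of basic sequences [13, §1.a] only requires each new vector to lie in a prescribed subspace of finite codimension. We can thus choose a normalized basic sequence $(u_{sl})$, ordered lexicographically and with basis constant at most $2$, whose terms are mutually orthogonal for all the $q_j$ and satisfy
$$\sum_{s,l}\|q(u_{sl})-a_l\|\le\eta/16.$$
For a finite sum $x=\sum_st_s\sum_l\lambda_l^{1/2}u_{sl}$, we have $t_s^2\lambda_l\le16\|x\|^2$. Consequently
$$\|q(x)\|=\Big\|\sum_{s,l}t_s^2\lambda_l\big(q(u_{sl})-a_l\big)\Big\|\le\eta\|x\|^2.$$

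**THEOREM 4.** *Let $f$ be a finite continuous convex function on a Banach space $X$, and let $y_0\in\partial f(x_0)$. Suppose that, for every net with $y_\alpha\in\partial f(x_\alpha)$,*
$$x_\alpha\to x_0\ \text{weakly}\iff y_\alpha\to y_0\ \text{weak}^*. \tag{5.4}$$
*Then $X$ is isomorphic to a Hilbert space.*

**Proof.** We may assume $x_0=0$, $y_0=0$ and $f(0)=0$, so that $f\ge0$. Suppose that $X$ is not Hilbertian. Then some separable closed subspace $X_1$ is not Hilbertian. (Otherwise the separable subspaces would be uniformly Hilbertian, and an ultralimit of their inner products would renorm $X$.)

By the forward implication in (5.4), Proposition 4 applies to the restriction of $f$ to $X_1$. Let $G$, $B_j$, $\delta$ and $M$ be the resulting data. We shall derive incompatible lower and upper bounds for an increment of $f$.

Let $W_N$ be the set of $w\in Y$ for which there is a subspace $H\subset X$ with $\dim H\le N$ such that
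$$y\in\partial f(x),\ |y|_H<1/N\ \Longrightarrow\ |\langle x,w\rangle|\le N.$$
By the reverse implication in (5.4), these symmetric sets cover $Y$. Also $W_N+W_{N'}\subset W_{N+N'}$. Baire's theorem therefore gives an $N$ such that $W_N$ contains a norm dense subset of the unit ball of $Y$. Put $\sigma=1/(4N)$.

If $w\in W_N$, $\|w\|\le1$, and $H$ is the associated subspace, then
$$g(y+\sigma w)\le g(y)+1\quad\text{whenever } |y|_H\le\sigma. \tag{5.5}$$
To see this, take any $x$, and let $k$ minimize $f(x+k)+2\sigma\|k\|$ over $H$. Some $y'\in\partial f(x+k)$ then has $|y'|_H\le2\sigma$, so that $|\langle x+k,w\rangle|\le N$. Since $|y+\sigma w|_H\le2\sigma$ and $f(x+k)+2\sigma\|k\|\le f(x)$, we get
$$\langle x,y+\sigma w\rangle-f(x)\le\langle x+k,y+\sigma w\rangle-f(x+k)\le g(y)+1.$$
This proves (5.5).

Choose an integer $n$ with $\sigma\sqrt n/4>2M+1$. Apply Proposition 5 to the subspace $G_\perp$ of $X_1$. We obtain an infinite-dimensional subspace of $G_\perp$ on which
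$$\sum_j|\langle x,B_jx\rangle|\le(\delta/n)\|x\|^2. \tag{5.6}$$
By Dvoretzky's theorem [7], it contains a subspace $Z$ of dimension $nN$ with a Euclidean norm satisfying $|\cdot|\le\|\cdot\|\le2|\cdot|$. Let $|w|_*$ be the dual Euclidean norm of $w|_Z$. Then $\|w|_Z\|\le|w|_*\le2\|w|_Z\|$.

We next choose $w_1,\dots,w_n\in W_N$ of norm at most $1$, with associated subspaces $H_i$, such that
$$|w_i|_{H_l}\le\frac1{2n}\quad(l<i),\qquad |w_1+\dots+w_i|_*^2\ge\frac i4. \tag{5.7}$$
At stage $i$, the space $H=H_1+\dots+H_{i-1}$ has smaller dimension than $Z$. By the theorem of Krein, Krasnosel'skiĭ and Milman [13, Lemma 2.c.8], some unit vector of $Z$ is therefore at distance $1$ from $H$. Hence there is a functional of norm $1$ which vanishes on $H$ and has norm $1$ on $Z$. Take $w_i\in W_N$ in the unit ball within $1/(2n)$ of it, so that $|w_i|_*\ge1/2$. By the parallelogram law, (5.7) holds after a possible change of sign of $w_i$.

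Put $w=\sigma(w_1+\dots+w_n)$. By (5.7), there is an $e\in Z$ with $\|e\|=1$ and
$$\langle e,w\rangle\ge\sigma\sqrt n/4>2M+1.$$
Adding $\sigma w_n,\sigma w_{n-1},\dots,\sigma w_1$ in that order, and using (5.5) and (5.7), we also obtain
$$g(y+w)\le g(y)+n\quad\text{whenever } \max_i|y|_{H_i}\le\sigma/2.$$

Let $b_\alpha\to0$ weakly, and choose $y_\alpha\in\partial f(b_\alpha)$. Then $y_\alpha\to0$ weak\*, so the last estimate eventually applies to $y_\alpha$. For any $k\in X$, Fenchel's inequality and the equality $f(b_\alpha)+g(y_\alpha)=\langle b_\alpha,y_\alpha\rangle$ give
$$f(b_\alpha+k)\ge\langle b_\alpha+k,y_\alpha+w\rangle-g(y_\alpha)-n=f(b_\alpha)+\langle k,w\rangle+\langle b_\alpha,w\rangle+\langle k,y_\alpha\rangle-n.$$
Thus, for every weakly null net $(b_\alpha)$ and every $k$,
$$\liminf_\alpha\Delta_kf(b_\alpha)\ge\langle k,w\rangle-n. \tag{5.8}$$

For $z=e/2$ and $k=2nz$, the choice of $e$ and (5.6) give
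$$\langle k,w\rangle-n>2nM,\qquad |k|_G+\sum_j|\langle k,B_jz\rangle|<\delta. \tag{5.9}$$
Both inequalities are strict. We may therefore move $z$ slightly, keeping $k=2nz$, so that (5.9) persists and $z$ belongs to the dense set of Proposition 4. Then $k$ lies in the weak closure of the set $O(z,M)$ formed in $X_1$. Hence there is a weakly null net $(b_\alpha)$ in $X_1$ with $b_\alpha+k\in O(z,M)$. For this net,
$$\Delta_kf(b_\alpha)\le f'(b_\alpha+k;k)\le2nM.$$
This contradicts (5.8) and (5.9), and the proof of Theorem 4 is complete.

**COROLLARY.** *A Banach space is Hilbertian if and only if, for some equivalent norm, the duality mapping $\partial(\frac12\|\cdot\|^2)$ satisfies (5.4) at the origin.*

**REMARK.** Hypothesis (5.4) does not imply the decomposition in Theorem 1. On $\ell_2\oplus\ell_2$, let
$$f(x_1,x_2)=\tfrac12\Big[\|x_1\|^2+\|x_2\|^2+\big(\|x_1\|^4+\|x_2\|^4\big)^{1/2}\Big].$$
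Then $\nabla f(x)=(c_1(x)x_1,c_2(x)x_2)$ with $1\le c_i\le2$, so (5.4) holds at the origin. By homogeneity, a decomposition as in Theorem 1 would make $f$ quadratic on a subspace of finite codimension. Every such subspace contains nonzero vectors $(x_1,0)$ and $(0,x_2)$, and $f$ is not quadratic on their span.

The forward implication in (5.4) is not enough by itself for general $f$, as (3.5) shows. We do not know whether it is enough when $f=\frac12\|\cdot\|^2$.
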